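\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{cite,amsthm,amsmath,amssymb,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sC}{\tilde{\mathcal{C}}}
\newcommand{\sD}{\tilde{\mathcal{D}}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bn}{\bm{n}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\mat}[1]{\begin{bmatrix} #1 \end{bmatrix}}

\begin{document}
\title{Invariant Robust Dynamic Safety Margins of Lipschitz Systems Yield Exponential Robust Control Barrier Functions}
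\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Freire, Jafarpour and Nicotra proved that a robust dynamic safety margin (RDSM) is a robust control barrier function (RCBF) for some unspecified class $\cK$ function. This paper obtains a linear class $\cK$ function without shrinking the safe set. We assume locally Lipschitz dynamics and a compact safe set, with nonempty interior, that is invariant under the prestabilizing controller. For $C^2$ margins, each channel obeys an explicit square-root decay bound. The exponent is optimal, and a filter that imposes a linear bound on each channel can be infeasible for every gain. If, in addition, no channel vanishes together with its gradient, we combine the channels in closed form into one RCBF with an explicit linear gain on the whole interior of the safe set. The channels may be finitely many or form Lipschitz one-parameter families. Any positive gain can be prescribed when the smallest channel value never decreases under the prestabilizing controller. This covers the maximal robust admissible set of a prestabilized linear system with compact polyhedral constraints that are robustly strictly feasible. For merely continuous margins, we determine the infimal gain that the prestabilizing controller certifies with a barrier comparable to the distance to the boundary.
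\end{abstract}

\section{Introduction}
A safety filter needs a barrier function and a class $\cK$ function $\alpha$ that limits how fast the barrier may decay. Implementations usually take $\alpha$ linear, which keeps trajectories from reaching the boundary in finite time. Feasibility theorems usually provide only some $\alpha$, found by a compactness argument. This paper closes the gap between the two for barriers built from robust dynamic safety margins.

\subsection{Related Literature}
Dynamic safety margins originate in the explicit reference governor \cite{nicotra2018}. Freire and Nicotra showed that they are control barrier functions (CBFs) in the state-reference space \cite{freire2026using,freire2026designing}. Our starting point is the extension to bounded disturbances by Freire, Jafarpour and Nicotra \cite[Theorem~4]{source}. It asserts that a suitable $\alpha$ exists, whereas the simulations in \cite{source} use $\alpha(c)=50c$. The converse theorems in \cite{ames2017,mestres} also produce general class $\cK$ functions. For a single $C^2$ constraint with nonvanishing gradient, a locally Lipschitz bound is available \cite{konda}. The difficulty addressed here arises when several constraints are tangent, which happens routinely with trajectory predictions.

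Log-sum-exp composition merges several constraints into one, at the price of an inner approximation of the safe set \cite{molnar,rabiee}. The closest feasibility results that we know are \cite{alan} and \cite{nakano}. Alan and De~Schutter \cite{alan} obtain a linear $\alpha$ on such an approximation, for finitely many constraints, no disturbance, and a backup flow that enters the interior from every boundary point. The last condition fails for every RDSM with frozen reference, because a point of the safe set whose reference has maximal norm stays on the boundary forever. Nakano, Garone and Notomista \cite{nakano} also use an inner approximation, for disturbance-free Lyapunov margins in which every channel is nondecreasing.

Among backup CBFs, the program of \cite{chen} retains a continuum of constraints and is feasible in the absence of disturbances thanks to a shift of the prediction time. Robust variants tighten the constraints \cite{vanwijk2024,das} and may lose feasibility \cite[Remark~3]{das}. In the terminology of \cite{lin}, the infeasibility that we exhibit and remove is representational.

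Our proofs use several known tools: an inequality of Landau--Glaeser type \cite{glaeser}, Rvachev's normalization of implicit functions \cite{shapiro}, exponentially weighted value functions \cite{choi}, and Lieberman's regularized distance \cite{lieberman}.

\subsection{Contributions}
For locally Lipschitz systems and RDSMs whose safe set is invariant and has nonempty interior, we prove the following.
\begin{itemize}
\item The function $\alpha$ of \cite[Theorem~4]{source} can be given explicitly. It is $\sqrt{2Kc}$ for $C^2$ margins (Theorem~\ref{thm:sqrt}). No choice of inputs improves the exponent, even for a controllable linear plant (Proposition~\ref{prop:finite}).
\item A regular $C^2$ margin (Assumption~\ref{ass:regular}) yields, in closed form, a scalar RCBF with an explicit linear $\alpha$ on the entire interior of the same safe set. If the margin is also monotone, every positive gain is attained (Theorem~\ref{thm:main}). The resulting filter has one barrier constraint and is feasible and continuous on that interior.
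\item Without any smoothness of the margin, a scalar RCBF with linear $\alpha$ still exists. We find the infimal gain among barriers that are comparable to the boundary distance and are certified by the prestabilizing controller (Theorem~\ref{thm:least}).
\item For linear systems with compact polyhedral constraints that are robustly strictly feasible, the closed form represents the maximal robust admissible set with any prescribed gain (Corollary~\ref{cor:linear}).
\end{itemize}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:sqrt} treats the channels separately, and Section~\ref{sec:main} combines them. Section~\ref{sec:least} covers nonsmooth margins, Section~\ref{sec:linear} covers linear systems, and Section~\ref{sec:examples} gives the examples that prove sharpness. Section~\ref{sec:conclusion} concludes.

\emph{Notation:} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Gradients and Hessians are taken with respect to the augmented state $\bz$. Disturbance signals are measurable.

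\section{Preliminaries}\label{sec:prelim}
We study the plant $\dot{\bx}=f(\bx)+g(\bx)\bu+p(\bx)\bd$ with state constraint $\bx\in\sX\subset\R^n$, input $\bu\in\sU$ and disturbance $\bd\in\sW$. A prestabilizing controller $\pi(\bx,\bv)$ is given, where the reference $\bv\in\R^\ell$ selects an equilibrium. With $\bz=(\bx,\bv)$, the augmented system is
\begin{equation}\label{eq:aug}
\dot{\bz}=\mat{f(\bx)+g(\bx)\bu+p(\bx)\bd\\ \bw},
\end{equation}
with input $\bxi=(\bu,\bw)\in\sU\times\R^\ell$. We write $\dot h(\bz,\bxi,\bd)$ for the derivative of a function $h$ along \eqref{eq:aug}. The following assumption holds throughout.

\begin{assumption}\label{ass:lip}
The maps $f,g,p,\pi$ are locally Lipschitz. The sets $\sU$ and $\sW$ are nonempty, compact and convex.
\end{assumption}

Let $F(\bz,\bd)$ be the right side of \eqref{eq:aug} under the input $\bxi_\pi(\bz)=(\pi(\bz),0)$. Let $\phi(t,\bz,d)$ be the solution of
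\begin{equation}\label{eq:prestab}
\dot{\bz}=F\big(\bz,d(t)\big)
\end{equation}
that starts at $\bz$. The set $\tilde{\sX}$ consists of the pairs $(\bx,\bv)$ for which $\bx\in\sX$, $\pi(\bx,\bv)\in\sU$, and the equilibrium selected by $\bv$ satisfies the state and input constraints.

\subsection{Robust Dynamic Safety Margins}
Let $\sD\subset\R^{n+\ell}$ be open. In \cite[Definition~3]{source}, an RDSM is a $C^1$ map $\Delta:\sD\to\R^q$ such that $\sC=\{\bz\in\sD\mid\Delta(\bz)\ge0\}$ is a compact subset of $\tilde{\sX}$ and, for all $\bz\in\partial\sC$ and $\bd\in\sW$,
\begin{equation}\label{eq:boundary}
\Delta_i(\bz)=0\implies\nabla\Delta_i(\bz)^\top F(\bz,\bd)\ge0.
\end{equation}

\begin{theorem}[{\cite[Theorem~4]{source}}]\label{thm:source}
For every RDSM there is $\alpha\in\cK$ with the following property. Each $\bz\in\sC$ admits $\bxi\in\sU\times\R^\ell$ such that
\begin{equation}\label{eq:channelwise}
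\dot\Delta_i(\bz,\bxi,\bd)\ge-\alpha\big(\Delta_i(\bz)\big)\quad\forall i,\ \forall\bd\in\sW.
\end{equation}
\end{theorem}

Condition \eqref{eq:boundary} alone does not imply safety, since it always holds after the channels are cubed. To deduce invariance, \cite[Corollary~1]{source} adds the Mangasarian--Fromovitz constraint qualification (MFCQ): at each point of $\sC$, some direction has positive inner product with the gradients of all vanishing channels. We assume invariance directly. We also allow a continuum of channels, indexed by $\theta=(i,s)\in\Theta=\{1,\dots,q\}\times[0,1]$, where $s$ typically encodes a prediction time. Finitely many channels correspond to the case in which nothing depends on $s$.

\begin{definition}\label{def:irdsm}
A continuous map $(\theta,\bz)\mapsto\Delta_\theta(\bz)\in\R$ on $\Theta\times\sD$ is an \emph{invariant RDSM} if
\[
\sC=\{\bz\in\sD\mid\Delta_\theta(\bz)\ge0\ \ \forall\theta\in\Theta\}
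\]
is a compact subset of $\tilde{\sX}$ with nonempty interior, and no solution of \eqref{eq:prestab} leaves $\sC$. It is \emph{monotone} if $\min_\theta\Delta_\theta$ is nondecreasing along every solution of \eqref{eq:prestab} in $\sC$.
\end{definition}

\begin{lemma}
An RDSM in the sense of \cite{source} that satisfies the MFCQ and has $\sC\ne\emptyset$ is an invariant RDSM.
\end{lemma}
\begin{proof}
A short step in an MFCQ direction leads to an interior point. By \cite[Proposition~1]{source} and \eqref{eq:boundary}, $F(\bz,\sW)$ lies in the contingent cone to $\sC$ at each $\bz\in\sC$. For a locally Lipschitz differential inclusion with compact convex values, this condition keeps all solutions in the compact set $\sC$ \cite[Chapter~4, Theorem~3.8]{clarke}.
\end{proof}

Two constructions of \cite{source} are monotone. The first is the Lyapunov RDSM with channels $\Gamma_i^*(\bv)-V(\bz)$ and $\Gamma_i^*(\bv)-\chi(d_{\max})$, where $\dot V\le0$ whenever $V\ge\chi(d_{\max})$. Its smallest channel equals $\min_i\Gamma_i^*-\max\{V,\chi(d_{\max})\}$, which cannot decrease. The second is the infinite-horizon trajectory RDSM, by the nesting of tubes shown in the proof of \cite[Theorem~7]{source}.

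Given an invariant RDSM, let $\Omega$ be the interior of $\sC$ and let $\rho(\bz)=\operatorname{dist}(\bz,\partial\sC)$ for $\bz\in\sC$. We fix constants $\bar F,\Lambda,L\ge0$ such that, for all $\by,\bz\in\sC$ and $\bd\in\sW$,
\begin{subequations}
\begin{align}
\|F(\bz,\bd)\|&\le\bar F,\\
\|F(\bz,\bd)-F(\by,\bd)\|&\le\Lambda\|\bz-\by\|,\\
(\bz-\by)^\top\big(F(\bz,\bd)-F(\by,\bd)\big)&\ge-L\|\bz-\by\|^2.\label{eq:L}
\end{align}
\end{subequations}
They exist by compactness, and one may take $L=\Lambda$.

\subsection{Exponential Robust Control Barrier Functions}
\begin{definition}\label{def:ercbf}
A $C^1$ function $h:\Omega\to(0,\infty)$ with bounded gradient is an \emph{exponential RCBF with gain $\lambda$} if there are $c_1,c_2>0$ such that, for all $\bz\in\Omega$ and $\bd\in\sW$,
\begin{subequations}
\begin{align}
&c_1\rho(\bz)\le h(\bz)\le c_2\rho(\bz),\label{eq:comparable}\\
&\nabla h(\bz)^\top F(\bz,\bd)\ge-\lambda h(\bz).\label{eq:exp}
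\end{align}
\end{subequations}
\end{definition}
Condition \eqref{eq:exp} says that the feasible input $\bxi_\pi$ satisfies the barrier inequality with $\alpha(c)=\lambda c$. Condition \eqref{eq:comparable} says that no interior point is lost. It also makes the gain meaningful, because otherwise replacing $h$ with $\sqrt h$ would halve it.

\begin{remark}
Extend $h^2$ by zero outside $\Omega$, and subtract a smooth nonnegative function whose zero set is $\sC$. The result is $C^1$ on $\R^{n+\ell}$ and has superlevel set exactly $\sC$. It is an RCBF in the sense of \cite[Definition~2]{source} with $\alpha(c)=2\lambda c$, provided $\lambda>0$. Its gradient vanishes on $\partial\sC$, so we work with $h$ on $\Omega$.
\end{remark}

\section{Decay Rate of the Individual Channels}\label{sec:sqrt}
We first make Theorem~\ref{thm:source} quantitative. For $\omega\in\cK_\infty$, set
\begin{equation}\label{eq:alpha}
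\alpha_\omega(c)=\inf_{t>0}\frac1t\Big(c+\int_0^t\omega(\tau)\,d\tau\Big).
\end{equation}
This function is concave, nondecreasing and unbounded, and it tends to $\alpha_\omega(0)=0$ as $c\to0$. Hence $\alpha_\omega\in\cK_\infty$. The next lemma is a one-sided form of a classical inequality \cite{glaeser}.

\begin{lemma}\label{lem:glaeser}
Let $y:[0,\infty)\to[0,\infty)$ be $C^1$. If $\dot y(t)\le\dot y(0)+\omega(t)$ for all $t$, then $\dot y(0)\ge-\alpha_\omega(y(0))$. If $\dot y$ is $K$-Lipschitz, then $\dot y(0)\ge-\sqrt{2Ky(0)}$.
\end{lemma}
\begin{proof}
We have $0\le y(t)\le y(0)+t\dot y(0)+\int_0^t\omega$. Divide by $t$ and optimize. For the second claim, replace $\omega(t)$ with $Kt$ and note that $\inf_{t>0}(c/t+Kt/2)=\sqrt{2Kc}$.
\end{proof}

We call an invariant RDSM $C^j$ if its derivatives in $\bz$ up to order $j$ exist near $\sC$ and are jointly continuous in $(\theta,\bz)$. For a $C^2$ margin, define
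\begin{align*}
M_\theta&=\max_{\sC}\|\nabla^2\Delta_\theta\|,\\
K_\theta&=\bar F\Big(M_\theta\bar F+\Lambda\max_{\sC}\|\nabla\Delta_\theta\|\Big),
\end{align*}
and fix $K>0$ with $K\ge\sup_\theta K_\theta$.

\begin{theorem}[Explicit channelwise rate]\label{thm:sqrt}
Let $\Delta$ be a $C^1$ invariant RDSM. There is $\omega\in\cK_\infty$ that is a modulus of continuity of $t\mapsto\frac{d}{dt}\Delta_\theta(\phi(t,\bz,\bd))$ for all $\theta\in\Theta$, $\bz\in\sC$ and constant $\bd\in\sW$. For any such $\omega$, the input $\bxi_\pi$ satisfies \eqref{eq:channelwise} for every channel with $\alpha=\alpha_\omega$. If $\Delta$ is $C^2$, then
\begin{equation}\label{eq:sqrt}
\nabla\Delta_\theta(\bz)^\top F(\bz,\bd)\ge-\sqrt{2K_\theta\Delta_\theta(\bz)}
\end{equation}
on $\Theta\times\sC\times\sW$, so one may take $\alpha(c)=\sqrt{2Kc}$.
\end{theorem}
\begin{proof}
The function $y(t)=\Delta_\theta(\phi(t,\bz,\bd))$ is nonnegative by invariance. Its derivative is $\nabla\Delta_\theta^\top F$, evaluated along a curve in $\sC$ of speed at most $\bar F$. Uniform continuity on $\Theta\times\sC\times\sW$ gives $\omega$. In the $C^2$ case, $\dot y$ is $K_\theta$-Lipschitz by the product rule. Apply Lemma~\ref{lem:glaeser}, and note that $\pi(\bz)\in\sU$ because $\sC\subset\tilde{\sX}$.
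\end{proof}

Section~\ref{sec:examples} shows that the square root cannot be avoided when every channel is constrained separately.

\section{Closed-Form Exponential RCBFs}\label{sec:main}
To reach a linear rate, we use the fact that a channel can decay quickly only if it exceeds the smallest one by a sufficient gap. We combine the channels with weights that suppress such channels.

\subsection{Combining the Channels}
Let $\mu$ be the uniform probability measure on $\Theta$, and let $R,\beta>0$. Given functions $\sigma_\theta:\Omega\to(0,R]$, define
\begin{equation}\label{eq:h}
h(\bz)=R\left(\frac1\beta\log\int_\Theta\exp\frac{\beta R^2}{\sigma_\theta(\bz)^2}\,d\mu(\theta)\right)^{-1/2}
\end{equation}
and $\sigma=\min_\theta\sigma_\theta$. For finitely many channels, the integral is an average of $q$ terms. Suppose that $J\ge0$ satisfies
\begin{equation}\label{eq:J}
|\sigma_{(i,s)}(\bz)-\sigma_{(i,s')}(\bz)|\le JR\,|s-s'|
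\end{equation}
for all $i,s,s'$ and $\bz\in\Omega$. For finitely many channels, $J=0$. Set
\begin{equation}\label{eq:eps}
\varepsilon=\frac{2+\log\big(q(1+2\beta J)\big)}{\beta},
\end{equation}
and note that $\varepsilon\to0$ as $\beta\to\infty$.

\begin{lemma}\label{lem:combine}
Let $\sigma_\theta$ and $\nabla\sigma_\theta$ be jointly continuous on $\Theta\times\Omega$, let \eqref{eq:J} hold, and let $\varepsilon<1$. Suppose that $a,b\ge0$ satisfy
\begin{equation}\label{eq:gap}
\nabla\sigma_\theta^\top F\ge-b\,\sigma_\theta-\sqrt{2a(\sigma_\theta-\sigma)}
\end{equation}
on $\Theta\times\Omega\times\sW$. Then $h$ is $C^1$ on $\Omega$ and
\begin{subequations}
\begin{align}
\sigma\le h&\le\sigma\,(1-\varepsilon\sigma/R)^{-1/2},\label{eq:h-size}\\
\|\nabla h\|&\le(1-\varepsilon)^{-3/2}\max_\theta\|\nabla\sigma_\theta\|,\label{eq:h-grad}\\
\nabla h^\top F&\ge-\frac{b+\sqrt{a\varepsilon/R}}{1-\varepsilon}\,h.\label{eq:h-rate}
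\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Fix $\bz\in\Omega$ and put
\[
\Phi=h^{-2},\quad G_\theta=\sigma^{-2}-\sigma_\theta^{-2},\quad D=\sigma^{-2}-\Phi.
\]
Then $G_\theta\ge0$, and \eqref{eq:h} reads
\begin{equation}\label{eq:D}
e^{-\beta R^2D}=\int_\Theta e^{-\beta R^2G_\theta}\,d\mu.
\end{equation}
In particular, $D\ge0$.

We first bound $D$ from above. Let $(i,s^*)$ attain the minimum $\sigma$, and let $t=\sigma/R\in(0,1]$. By \eqref{eq:J} and convexity of $r\mapsto r^{-2}$, we have $\beta R^2G_{(i,s)}\le\gamma|s-s^*|$ with $\gamma=2\beta J/t^3$. Moreover,
\[
\int_0^1e^{-\gamma|s-s^*|}ds\ge\int_0^1e^{-\gamma s}ds\ge\frac1{1+\gamma}.
\]
Thus \eqref{eq:D} gives
\begin{align*}
\beta R^2D&\le\log\big(q(1+\gamma)\big)\\
&\le\log\big(q(1+2\beta J)\big)+3\log(1/t).
\end{align*}
Multiplying by $t/\beta$ and using $3t\log(1/t)\le3/e<2$ yields
\begin{equation}\label{eq:D-bound}
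\sigma D\le\varepsilon/R.
\end{equation}
Hence $1\ge\sigma^2\Phi=1-\sigma^2D\ge1-\varepsilon\sigma/R$, which is \eqref{eq:h-size}.

Next, $dP=e^{\beta R^2(D-G_\theta)}d\mu$ is a probability measure by \eqref{eq:D}. Differentiation under the integral sign in \eqref{eq:h} gives
\begin{equation}\label{eq:grad}
\nabla h=h^3\int_\Theta\sigma_\theta^{-3}\nabla\sigma_\theta\,dP.
\end{equation}
Together with \eqref{eq:h-size}, this proves \eqref{eq:h-grad}. Since $\int e^{\beta R^2(G_\theta-D)}dP=1$, Jensen's inequality shows that $\int G_\theta\,dP\le D$. Also,
\[
\frac{\sigma_\theta-\sigma}{\sigma_\theta^2}=\frac{\sigma^2G_\theta}{\sigma_\theta+\sigma}\le\frac{\sigma G_\theta}{2}.
\]
Substituting \eqref{eq:gap} into \eqref{eq:grad}, we obtain
\begin{align*}
-\frac{\nabla h^\top F}{h}&\le\int_\Theta\frac{h^2}{\sigma_\theta^2}\Big(b+\sqrt{a\sigma G_\theta}\Big)dP\\
&\le\frac{b+\sqrt{a\sigma D}}{1-\varepsilon},
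\end{align*}
where the last step uses \eqref{eq:h-size} and concavity of the square root. Now \eqref{eq:D-bound} gives \eqref{eq:h-rate}.
\end{proof}

\subsection{Normalizing the Channels}
It remains to find functions $\sigma_\theta$ that satisfy \eqref{eq:gap}.

\begin{assumption}[Regular margin]\label{ass:regular}
The invariant RDSM $\Delta$ is $C^2$. If $\bz\in\sC$ and $\Delta_\theta(\bz)=0$, then $\nabla\Delta_\theta(\bz)\ne0$. The maps $s\mapsto\Delta_{(i,s)}(\bz)$ and $s\mapsto\nabla\Delta_{(i,s)}(\bz)$ are Lipschitz, uniformly in $\bz\in\sC$.
\end{assumption}
For finitely many $C^2$ channels, Assumption~\ref{ass:regular} follows from the MFCQ. It permits tangent and redundant channels, and it permits solutions that remain on $\partial\sC$. It implies that $\Omega$ is the set of points of $\sD$ at which all channels are positive.

Given $R>0$, apply Rvachev's normalization \cite{shapiro}:
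\begin{equation}\label{eq:normalize}
\nu_\theta=\sqrt{\|\nabla\Delta_\theta\|^2+\Delta_\theta^2/R^2},\qquad\sigma_\theta=\frac{\Delta_\theta}{\nu_\theta}.
\end{equation}
The function $\nu_\theta(\bz)$ is continuous and positive on the compact set $\Theta\times\sC$. Therefore \eqref{eq:J} holds for some $J$, and the constants
\begin{equation}\label{eq:ka}
k=\sup_\theta\frac{M_\theta}{\min_{\sC}\nu_\theta},\qquad a=\sup_\theta\frac{K_\theta}{\min_{\sC}\nu_\theta}
\end{equation}
are finite.

\begin{lemma}\label{lem:normalize}
Under Assumption~\ref{ass:regular}, the functions \eqref{eq:normalize} satisfy \eqref{eq:gap} with $a$ from \eqref{eq:ka} and
\begin{equation}\label{eq:b}
b=L+2k\bar F+\sqrt{2a(k+1/R)}.
\end{equation}
Moreover, $\|\nabla\sigma_\theta\|\le1+kR$, and $\sigma/\rho\to1$ uniformly as $\rho\to0$.
\end{lemma}
\begin{proof}
Fix $\bz\in\Omega$ and $\bd\in\sW$. Functions without an argument are evaluated at $\bz$, and we omit $\bd$. The closed ball of radius $\rho$ about $\bz$ lies in $\sC$, and some channel $\theta_0$ vanishes at a point of its boundary. Taylor's formula gives $0\ge\Delta_{\theta_0}-\rho\|\nabla\Delta_{\theta_0}\|-M_{\theta_0}\rho^2/2$. After division by $\nu_{\theta_0}$,
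\begin{equation}\label{eq:sigma-rho}
\sigma\le\rho+k\rho^2/2.
\end{equation}
Thus $r=\min\{\rho,\sigma\}$ satisfies $r\ge\sigma-kr^2/2$.

Fix $\theta$ and set $\bn=\nabla\Delta_\theta/\nu_\theta$, so that $\|\bn\|^2=1-\sigma_\theta^2/R^2$. We compare $\bz$ with the point $\by=\bz-r\bn$. The segment joining them lies in $\sC$. Taylor's formula and $r\le\sigma\le\sigma_\theta\le R$ give
\begin{align}
\frac{\Delta_\theta(\by)}{\nu_\theta}&\le\sigma_\theta-r\Big(1-\frac{\sigma_\theta^2}{R^2}\Big)+\frac{kr^2}{2}\label{eq:taylor}\\
&\le(\sigma_\theta-\sigma)+(k+1/R)\,\sigma_\theta^2.\label{eq:small}
\end{align}
Now decompose
\begin{align*}
\bn^\top F(\bz)={}&\bn^\top\big(F(\bz)-F(\by)\big)\\
&+\nu_\theta^{-1}\big(\nabla\Delta_\theta(\bz)-\nabla\Delta_\theta(\by)\big)^\top F(\by)\\
&+\nu_\theta^{-1}\nabla\Delta_\theta(\by)^\top F(\by).
\end{align*}
The first term is at least $-Lr$ by \eqref{eq:L}, and the second is at least $-k\bar Fr$. By \eqref{eq:sqrt} at $\by$, the third is at least $-\sqrt{2a\Delta_\theta(\by)/\nu_\theta}$. Using \eqref{eq:small} and subadditivity of the square root,
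\begin{equation}\label{eq:nF}
\bn^\top F(\bz)\ge-(b-k\bar F)\sigma_\theta-\sqrt{2a(\sigma_\theta-\sigma)}.
\end{equation}
Differentiating \eqref{eq:normalize} gives
\[
\nabla\sigma_\theta=\Big(1-\frac{\sigma_\theta^2}{R^2}\Big)\bn-\frac{\sigma_\theta}{\nu_\theta}\nabla^2\Delta_\theta\,\bn.
\]
The coefficient of $\bn$ in the first term lies in $[0,1]$, and the second term has norm at most $k\sigma_\theta$. This proves the gradient bound. Since the right side of \eqref{eq:nF} is nonpositive, it also proves \eqref{eq:gap}.

Finally, \eqref{eq:taylor} remains valid with $\rho$ in place of $r$, and its left side is nonnegative. For a minimizing $\theta$, this gives $\sigma/\rho\ge1-\sigma^2/R^2-k\rho/2$. Combined with \eqref{eq:sigma-rho}, it shows that $\sigma/\rho\to1$.
\end{proof}

\subsection{Regular RDSMs Yield Exponential RCBFs}
\begin{theorem}[\textbf{Closed-form exponential RCBF}]\label{thm:main}
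Let Assumptions~\ref{ass:lip} and~\ref{ass:regular} hold. In each case below, choose $J$ as in \eqref{eq:J}, choose $\beta$ so that $\varepsilon<1$ in \eqref{eq:eps}, and define $h$ by \eqref{eq:h}.
\begin{enumerate}
\item Let $R>0$ be arbitrary, and take $\sigma_\theta$ from \eqref{eq:normalize} and $k,a$ from \eqref{eq:ka}. Then $h$ is an exponential RCBF with gain
\begin{equation}\label{eq:gain}
\lambda_0=\frac{L+2k\bar F+\sqrt{2a(k+1/R)}+\sqrt{a\varepsilon/R}}{1-\varepsilon},
\end{equation}
and $h/\rho\to1$ at $\partial\sC$.
\item Let $\Delta$ be monotone, let $R\ge\max_{\Theta\times\sC}\Delta_\theta(\bz)$, and take $\sigma_\theta=\Delta_\theta$. Then $h$ is an exponential RCBF with gain
\begin{equation}\label{eq:gain-monotone}
\lambda_0=\frac{\sqrt{K\varepsilon/R}}{1-\varepsilon}.
\end{equation}
In particular, every positive gain is attained for sufficiently large $\beta$.
\end{enumerate}
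\end{theorem}
\begin{proof}
In the first case, Lemmas~\ref{lem:combine} and~\ref{lem:normalize} give \eqref{eq:exp}, the bounded gradient, and the limit $h/\rho\to1$. The ratio $h/\rho$ is continuous and positive on each compact set $\{\rho\ge\rho_0\}$ with $\rho_0>0$, so \eqref{eq:comparable} follows.

In the second case, fix $\bz\in\Omega$, $\theta\in\Theta$ and a constant $\bd\in\sW$. By monotonicity, $y(t)=\Delta_\theta(\phi(t,\bz,\bd))-\sigma(\bz)$ is nonnegative for all $t\ge0$. Its derivative is $K$-Lipschitz. Lemma~\ref{lem:glaeser} therefore gives \eqref{eq:gap} with $a=K$ and $b=0$, and Lemma~\ref{lem:combine} gives \eqref{eq:exp} and the bounded gradient. Since $\nu_\theta$ is bounded above and away from zero, $\min_\theta\Delta_\theta$ is comparable to $\min_\theta\Delta_\theta/\nu_\theta$. The latter is comparable to $\rho$ by the first case. Now \eqref{eq:h-size} gives \eqref{eq:comparable}.
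\end{proof}

\begin{remark}
For Lyapunov RDSMs, \cite[Corollary~3]{source} states that \eqref{eq:channelwise} holds for every $\alpha\in\cK$. Its proof uses $V\ge\chi(d_{\max})$ on all of $\sC$, which fails at equilibria when $d_{\max}>0$. We do not rely on that corollary.
\end{remark}

\subsection{Safety Filter}
Let $h$ be an exponential RCBF with gain $\lambda_0$, and let $\lambda>\lambda_0$. The slack
\[
S(\bz,\bxi)=\min_{\bd\in\sW}\dot h(\bz,\bxi,\bd)+\lambda h(\bz)
\]
is continuous, and it is affine in $\bxi$. Given $\eta>0$ and a continuous nominal input $\kappa=(\kappa_u,\kappa_w):\Omega\to\sU\times\R^\ell$, consider
\begin{align}\label{eq:qp}
\min_{\bxi\in\sU\times\R^\ell}\quad&\|\bu-\kappa_u(\bz)\|^2+\eta\|\bw-\kappa_w(\bz)\|^2\\
\text{s.t.}\quad&S(\bz,\bxi)\ge0.\nonumber
\end{align}
One can also interpolate between the two available inputs, as in \cite{vanwijk2026}. With $S_\pi=S(\bz,\bxi_\pi)$ and $S_\kappa=S(\bz,\kappa)$, this gives
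\begin{equation}\label{eq:ray}
\bxi=\bxi_\pi+\frac{S_\pi}{\max\{S_\pi,\,S_\pi-S_\kappa\}}\,(\kappa-\bxi_\pi).
\end{equation}

\begin{corollary}\label{cor:filter}
Problem \eqref{eq:qp} has a unique solution at every $\bz\in\Omega$, and this solution is continuous in $\bz$. The input \eqref{eq:ray} is feasible for \eqref{eq:qp} and continuous, and it is locally Lipschitz if $\kappa$ and $\nabla h$ are. Under either feedback and any disturbance, solutions of \eqref{eq:aug} exist from every point of $\Omega$. Every maximal solution is defined for all $t\ge0$, stays in $\Omega$, and satisfies $h(z(t))\ge e^{-\lambda t}h(z(0))$.
\end{corollary}
\begin{proof}
We have $S_\pi\ge(\lambda-\lambda_0)h>0$. Hence \eqref{eq:qp} is feasible, and strong convexity gives a unique solution. Let $\bz_j\to\bz\in\Omega$. The solutions at $\bz_j$ are bounded, since they cost no more than $\bxi_\pi(\bz_j)$, and their limit points are feasible at $\bz$. If $\bxi$ is feasible at $\bz$ and $t\in(0,1]$, then $(1-t)\bxi+t\bxi_\pi(\bz)$ has positive slack, so it is feasible at $\bz_j$ for large $j$. Comparing costs and letting $t\to0$ shows that every limit point is optimal. This proves continuity.

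The coefficient in \eqref{eq:ray} lies in $(0,1]$ and has a positive denominator. Its product with $S_\pi-S_\kappa$ is at most $S_\pi$. This gives feasibility and the stated regularity.

Carath\'eodory solutions exist by continuity of the feedback. They satisfy $\dot h\ge-\lambda h$ almost everywhere, which gives the exponential bound. By \eqref{eq:comparable}, they remain in a compact subset of $\Omega$ on bounded time intervals, so they extend to $[0,\infty)$.
\end{proof}

These filters are defined on $\Omega$ only. From a point of $\partial\sC$, the input $\bxi_\pi$ keeps the state in $\sC$, and the filter can be engaged at any instant at which the state is in $\Omega$. For a continuum of channels, the guarantees refer to the exact integral in \eqref{eq:h}.

\section{The Infimal Gain of a Nonsmooth RDSM}\label{sec:least}
We now drop Assumption~\ref{ass:regular}. The closed form is lost, but exponential RCBFs still exist. Their gains are governed by how fast solutions can approach the boundary.

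\begin{lemma}\label{lem:distance}
For an invariant RDSM, $\rho(\phi(t,\bz,d))\ge e^{-Lt}\rho(\bz)$ for all $\bz\in\Omega$, all $t\ge0$ and all disturbances $d$.
\end{lemma}
\begin{proof}
The map $\phi_t=\phi(t,\cdot,d)$ is a homeomorphism from a neighborhood of $\sC$ onto an open set. By invariance and \eqref{eq:L}, $\|\phi_t(\bz)-\phi_t(\by)\|\ge e^{-Lt}\|\bz-\by\|$ on $\sC$. Let $\mathcal B$ be the open ball of radius $\rho(\bz)$ about $\bz$. Then $\phi_t(\mathcal B)$ is an open subset of $\sC$ that contains $\phi_t(\bz)$. Its boundary lies in $\phi_t(\partial\mathcal B)$, at distance at least $e^{-Lt}\rho(\bz)$ from $\phi_t(\bz)$. It therefore contains the open ball of that radius about $\phi_t(\bz)$.
\end{proof}

Define
\begin{equation}\label{eq:lambda-star}
\mathcal A(T)=\sup_{\bz\in\Omega,\,d}\frac{\rho(\bz)}{\rho(\phi(T,\bz,d))},\quad\lambda^*=\inf_{T>0}\frac{\log\mathcal A(T)}{T}.
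\end{equation}
Lemma~\ref{lem:distance} gives $\lambda^*\le L$. Choosing $\bz$ to maximize $\rho$ gives $\lambda^*\ge0$.

\begin{theorem}[Infimal gain]\label{thm:least}
Let Assumption~\ref{ass:lip} hold and let $\Delta$ be any invariant RDSM. For every $\lambda>\lambda^*$, and hence for every $\lambda>L$, there is an exponential RCBF with gain $\lambda$ that is $C^\infty$ on $\Omega$. No function satisfies Definition~\ref{def:ercbf} with $\lambda<\lambda^*$.
\end{theorem}
\begin{proof}
If $h$ has gain $\lambda$, integrating \eqref{eq:exp} and using \eqref{eq:comparable} gives $\mathcal A(T)\le(c_2/c_1)e^{\lambda T}$. Letting $T\to\infty$ shows that $\lambda^*\le\lambda$.

Conversely, let $\lambda^*<\lambda'<\lambda$, and choose $T>0$ with $\mathcal A(T)\le e^{\lambda'T}$. In the spirit of \cite{choi}, define on $\sC$
\[
\psi(\bz)=\inf_{t\ge0,\;d}e^{\lambda't}\rho\big(\phi(t,\bz,d)\big).
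\]
For $\bz\in\Omega$ and $t\ge T$, replacing $t$ with $t-T$ does not increase the expression being minimized. On $\partial\sC$, the infimum is attained at $t=0$. We may therefore restrict the infimum to $t\in[0,T]$. It follows that $e^{-LT}\rho\le\psi\le\rho$. By Gr\"onwall's inequality, $\psi$ is Lipschitz with constant $L_\psi=e^{(\lambda'+\Lambda)T}\ge1$, and so is its extension by zero outside $\sC$. Concatenating disturbances gives $\psi(\phi(t,\bz,d))\ge e^{-\lambda't}\psi(\bz)$. Hence
\begin{equation}\label{eq:psi}
\nabla\psi(\bz)^\top F(\bz,\bd)\ge-\lambda'\psi(\bz)\quad\forall\bd\in\sW
\end{equation}
at each point of $\Omega$ where $\psi$ is differentiable, which is almost everywhere.

We smooth $\psi$ by the method of \cite{lieberman}. Let $\zeta$ be a smooth probability density supported in the unit ball, let $0<\delta<1/(2L_\psi)$, and set
\[
\Psi(\bz,r)=\int\psi(\bz-\delta r\by)\,\zeta(\by)\,d\by.
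\]
The map $r\mapsto\Psi(\bz,r)$ is a contraction of $[0,\infty)$ with constant $\delta L_\psi$. Let $h(\bz)$ be its fixed point. Then $|h-\psi|\le\delta L_\psi h$, so $\frac23\psi\le h\le2\psi$ and \eqref{eq:comparable} holds. Since $\Psi$ is smooth for $r>0$, the implicit function theorem shows that $h$ is smooth on $\Omega$, with
\[
\nabla h=\frac{\nabla\Psi}{1-\partial_r\Psi},\qquad\|\nabla h\|\le2L_\psi.
\]
The averaging ball has radius $\delta h\le2\delta\rho<\rho$, so it lies in $\Omega$. On this ball, $F(\cdot,\bd)$ differs from $F(\bz,\bd)$ by at most $\Lambda\delta h$. Averaging \eqref{eq:psi} gives $\nabla\Psi^\top F(\bz,\bd)\ge-(\lambda'+\delta L_\psi\Lambda)h$. Therefore
\[
\nabla h^\top F\ge-\frac{\lambda'+\delta L_\psi\Lambda}{1-\delta L_\psi}\,h,
\]
and the fraction is at most $\lambda$ for small $\delta$.
\end{proof}

\section{Exponential RCBFs for Linear Systems}\label{sec:linear}
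Suppose that the plant and $\pi$ are linear, so that
\[
F(\bz,\bd)=\tilde A\bz+\tilde E\bd,\quad\tilde A=\mat{A_\pi&B_\pi\\0&0},\quad\tilde E=\mat{E\\0},
\]
with $A_\pi$ Hurwitz. Let $\tilde{\sX}=\{\bz\mid\bm c_i^\top\bz\le b_i,\ i=1,\dots,q\}$. The construction in \cite{source} encloses the effect of the disturbance in an ellipsoidal tube. We use the exact worst case instead:
\begin{equation}\label{eq:delta}
\delta_{\tau,i}(\bz)=b_i-\bm c_i^\top e^{\tilde A\tau}\bz-\int_0^\tau\max_{\bd\in\sW}\bm c_i^\top e^{\tilde At}\tilde E\bd\,dt.
\end{equation}
This is the infimum of $b_i-\bm c_i^\top\phi(\tau,\bz,d)$ over all disturbances. Consequently, the set $\mathcal O_\infty$ on which all $\delta_{\tau,i}$ are nonnegative consists of the points from which no solution of \eqref{eq:prestab} leaves $\tilde{\sX}$. It is the \emph{maximal robust admissible set}, and it contains the safe set of every invariant RDSM for $\pi$. Such descriptions are classical in discrete time \cite{kolmanovsky}, where maximal admissible sets have also been used to design CBFs \cite{freire2023}.

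Choose $\gamma>0$ with $\|e^{A_\pi\tau}\|=O(e^{-\gamma\tau})$. Since
\[
e^{\tilde A\tau}=\mat{e^{A_\pi\tau}&(e^{A_\pi\tau}-I)A_\pi^{-1}B_\pi\\0&I},
\]
both $\tilde Ae^{\tilde A\tau}$ and $e^{\tilde A\tau}\tilde E$ are $O(e^{-\gamma\tau})$. In particular, the limits $\delta_{\infty,i}$ exist. Set $\Delta_{(i,s)}=\delta_{\tau,i}$, where $s=e^{-\gamma\tau}\in[0,1]$.

\begin{corollary}\label{cor:linear}
Let $\tilde{\sX}$ be compact. Suppose that the constraints are robustly strictly feasible, in the sense that some $\bz^\circ$ satisfies $\delta_{\tau,i}(\bz^\circ)>0$ for all $i$ and all $\tau\in[0,\infty]$. Then $\Delta$ is a monotone invariant RDSM with $\sC=\mathcal O_\infty$, and it satisfies Assumption~\ref{ass:regular}. Hence, for every $\lambda>0$, the second case of Theorem~\ref{thm:main} gives a closed-form exponential RCBF for $\mathcal O_\infty$ with gain $\lambda$.
\end{corollary}
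\begin{proof}
On bounded sets of $\bz$, the $\tau$-derivatives of $\delta_{\tau,i}$ and $\nabla\delta_{\tau,i}$ are $O(e^{-\gamma\tau})$, while $|d\tau/ds|=e^{\gamma\tau}/\gamma$. Thus $\Delta$ and $\nabla\Delta$ are Lipschitz in $s$. The channels are affine in $\bz$, so $\Delta$ is $C^2$. A channel with zero gradient is constant, and it is positive because it is positive at $\bz^\circ$. The set $\mathcal O_\infty$ is a closed subset of $\tilde{\sX}$ with $\bz^\circ$ in its interior. Finally,
\[
\min_\theta\Delta_\theta(\bz)=\inf_{i,\;\tau\ge0,\;d}\big(b_i-\bm c_i^\top\phi(\tau,\bz,d)\big).
\]
By concatenation of disturbances, this quantity is nondecreasing along \eqref{eq:prestab}. Invariance and monotonicity follow.
\end{proof}

\section{Examples}\label{sec:examples}
The first two examples allow arbitrary inputs $\bxi\in\sU\times\R^\ell$. Their conclusions therefore concern the channelwise filter itself and not only the input $\bxi_\pi$.

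\subsection{Sharpness of the Square Root}
Consider the controllable plant
\[
\dot x_1=x_1+u+d,\qquad\dot x_2=x_1-x_2,
\]
with $|u|\le3$, $|d|\le1$ and $\sX=[-3,3]^2$. The controller $\pi=v-2x_1$ stabilizes the equilibrium $(v,v)$ and gives $\dot x_1=v-x_1+d$. Take the seven channels
\begin{align*}
\Delta_{1,2}&=1\pm(x_1-v),&\Delta_{3,4}&=1\pm v,\\
\Delta_{5,6}&=3\pm x_2,&\Delta_7&=(x_1+2+x_2^2)/8.
\end{align*}

\begin{proposition}\label{prop:finite}
This margin is an RDSM in the sense of \cite{source} and satisfies the MFCQ. Every $\alpha$ for which the conclusion of Theorem~\ref{thm:source} holds satisfies $\alpha(c)\ge\frac34\sqrt c$ for $0<c<\frac14$.
\end{proposition}
\begin{proof}
On $\sC$ we have $|x_1|\le2$ and $|\pi|=|v+2(x_1-v)|\le3$, so $\sC$ is a compact subset of $\tilde{\sX}$. Condition \eqref{eq:boundary} is immediate for the first six channels. The seventh vanishes in $\sC$ only at $(x_1,x_2,v)=(-2,0,-1)$, where its derivative is $(1+d)/8\ge0$. The MFCQ holds with the direction $-\bz$.

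For $0<r<1$, consider the interior point $\bz_r=(-2+r^2,\,r,\,-1+r^2/2)$, at which $\Delta_7=r^2/4$. For $d=-1$ and any feasible input, $\dot x_1\le r^2$ and $\dot x_2\le-2$. Hence
\[
\dot\Delta_7\le(r^2-4r)/8\le-3r/8=-\tfrac34\sqrt{\Delta_7}.\qedhere
\]
\end{proof}

The same points show that the normalization in the first case of Theorem~\ref{thm:main} cannot be omitted. Let $h$ be the minimum of the channels, their product, $(\sum_i\Delta_i^{-j})^{-1/j}$ with $j>0$, or \eqref{eq:h} with $\sigma_i=\Delta_i$. At $\bz_r$, the seventh channel is strictly the smallest. In each case,
\[
\dot h/h=\sum_i\omega_i\dot\Delta_i/\Delta_i,\quad0\le\omega_i\le\omega_7,\quad\omega_7\ge1/7,
\]
and equal channels have equal weights. Since $\Delta_1=\Delta_3$ and $\Delta_2=\Delta_4$ at $\bz_r$, the terms containing $w$ cancel. For $d=-1$, what remains of each of the first six ratios is at most $4$, while $\dot\Delta_7/\Delta_7\le-3/(2r)$. Thus $\dot h/h\to-\infty$ as $r\to0$, uniformly in the input, and none of these compositions admits a linear $\alpha$. The normalized formula admits the gain \eqref{eq:gain}.

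\subsection{Double Integrator}
The tangent channel above is redundant. Trajectory margins produce the same effect through neighboring prediction times. Consider $\ddot x=u+d$ with $\pi=v-x-2\dot x$ and
\[
-0.2\le x\le1/e,\quad|\dot x|\le3,\quad|u|\le2.1,\quad|d|\le0.1.
\]

\begin{proposition}\label{prop:dint}
For the margin \eqref{eq:delta} and every $\lambda>0$, the channelwise constraints \eqref{eq:channelwise} with $\alpha(c)=\lambda c$ are infeasible on a nonempty open subset of $\mathcal O_\infty$. Nevertheless, Corollary~\ref{cor:linear} applies, so $\mathcal O_\infty$ has a closed-form exponential RCBF with gain $\lambda$.
\end{proposition}
\begin{proof}
The impulse responses from $d$ to $x$ and to $\pi$ are $te^{-t}$ and $(t-2)e^{-t}$. Their $L^1$ norms are $1$ and $1+2e^{-2}<2$. From $\bz^\circ=(x,\dot x,v)=(0.1,0,0.1)$, every solution therefore has $x\in[0,0.2]$, $|\pi|\le0.2$ and $|\dot x|=|v-x-\pi|/2\le0.15$. Hence Corollary~\ref{cor:linear} applies.

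We next show that $\bz_0=(0,1,-0.1)$ lies in $\mathcal O_\infty$. For $d\equiv0.1$, the solution from $\bz_0$ has $x=te^{-t}$ and $\pi=(t-2)e^{-t}-0.1$. Any other disturbance lowers $x$ by an amount in $[0,0.2]$ and changes $\pi$ by at most $0.4\min\{t,1\}$. Since
\[
-2+(2/e)\min\{t,1\}\le(t-2)e^{-t}\le e^{-3},
\]
the position and input constraints hold. The velocity constraint follows from $2\dot x=v-x-\pi$.

Let $\delta_\tau$ denote the channels of the constraint $x\le1/e$. Let $\delta^-=v+0.1$ be the channel of the constraint $x\ge-0.2$ at $\tau=\infty$. At $\bz_0$ we have $\delta^-=0$, $\dot\delta^-=w$ and $\delta_\tau=1/e-\tau e^{-\tau}$. For $d=0.1$,
\[
\dot\delta_\tau=-(1-\tau)e^{-\tau}-\tau e^{-\tau}(u+2.1)-H(\tau)w,
\]
where $H(\tau)=1-(1+\tau)e^{-\tau}\ge0$. Thus, for all $u\in\sU$,
\begin{multline*}
\dot\delta_\tau+\lambda\delta_\tau+H(\tau)\big(\dot\delta^-+\lambda\delta^-\big)\\
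\le-(1-\tau)e^{-\tau}+\lambda\big(1/e-\tau e^{-\tau}\big).
\end{multline*}
The last term is $O((1-\tau)^2)$, so the right side is negative for some $\tau<1$. The left side is independent of $w$ and continuous in $(\bz,u)$. It therefore stays negative, for all $u\in\sU$, on a neighborhood of $\bz_0$, and there the two constraints cannot both hold. This neighborhood meets the interior of $\mathcal O_\infty$, because $\mathcal O_\infty$ is convex and has nonempty interior.
\end{proof}

\subsection{Role of the Lipschitz Assumption}
Let $\dot x_1=d-x_1$ and $\dot x_2=u$, with $|u|,|d|\le1$, $\pi=(v-x_2)/2$ and $\sC=[-1,1]^3$. The cube is invariant, and \eqref{eq:L} holds with $L=1$. From the origin, the disturbance $d\equiv1$ gives $\rho=e^{-t}$. Hence $\lambda^*=L$, and the bound $\lambda^*\le L$ is attained.

If the first equation is replaced with $\dot x_1=(d-x_1)^{1/3}$, the cube is still invariant, but the same disturbance drives the state to the boundary in finite time. No exponential RCBF can then exist. Continuity of the dynamics, which suffices for Theorem~\ref{thm:source}, is thus not enough for a linear rate.

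\section{Conclusion}\label{sec:conclusion}
For locally Lipschitz systems, the channels of a $C^2$ invariant RDSM decay at most at a square-root rate, and this exponent is optimal. A linear rate is recovered on the whole interior of the same safe set by passing to a single barrier. The barrier has a closed form for regular margins, and its gain can be chosen freely when the margin is also monotone. For nonsmooth margins, the infimal gain in the sense of Definition~\ref{def:ercbf} is the exponent \eqref{eq:lambda-star}. We have not analyzed sampled implementations, quadrature errors, or the numerical conditioning of \eqref{eq:h} near the boundary.

\end{document}
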